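\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\calH}{{\cal H}}
\newcommand{\calF}{{\cal F}}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{{\bf E}}
\newcommand{\prob}{{\bf P}}
\newcommand{\one}{{\bf 1}}

\begin{document}
\title{On the Speed at Which Optimal Experimentation Dies Out in Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
Mathematics Subject Classification: 62C10, 62L05, 60G40.

\begin{abstract}
The myopic losses of an optimal rule in a discounted decision problem with bounded rewards are known to be summable. We determine how far this can be improved in Bayesian bandit problems with rewards in $[0,1]$. With $K$ independent arms and discount factor $\delta$, the $k$-th largest loss $\Delta_{(k)}$ satisfies $\E[\sum_k k\Delta_{(k)}]\le C\delta K(1-\delta)^{-3/2}$, whatever the priors. Examples show that the decay rate and the dependence on $K$ and $\delta$ are best possible. With three correlated arms, no decay rate beyond summability holds.
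\end{abstract}

Keywords: experimentation, multi-arm bandit, Gittins index, lower bounds.

\section{Introduction}

A decision maker who discounts the future gives up current reward only if the information she buys is worth the price. As she learns, there is less to buy, and her behavior becomes nearly myopic. This paper asks how quickly that happens.

Rosenberg, Solan and Vieille (2010), henceforth RSV, measure experimentation in stage $n$ by the gap $\Delta_n$ between the best expected current reward and that of the chosen action. For rewards in $[0,1]$, they prove that every optimal rule satisfies $\E[\sum_n\Delta_n]\le\delta/(1-\delta)$, under any information structure. They show that the constant is tight. They also build a problem in which, for $\delta>2/3$, the number $N(\ep)$ of stages with $\Delta_n\ge\ep$ grows faster than $\ep^{-\alpha}$ for every $\alpha<1$. In both examples, information arrives only while a prescribed sequence of actions is followed. This leaves open what happens in bandit problems, which are their main application.

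Other work on discounted experimentation falls mostly into three groups: (i) qualitative results on limit behavior and incomplete learning, as in Rothschild (1974), Aghion, Bolton, Harris and Jullien (1991), and Brezzi and Lai (2000); (ii) estimates of the Gittins index at a given belief, as in Gittins and Wang (1992), Yao (2006) and Russo (2021); (iii) performance relative to a fully informed agent, as in the recent work of Fudenberg and He (2026). We know of no earlier bound on the decay of the losses, valid for all priors, that goes beyond the summability proved by RSV.

We find the exact decay rate for bandits with rewards in $[0,1]$. Arrange the losses in decreasing order, $\Delta_{(1)}\ge\Delta_{(2)}\ge\cdots$. If the arms are independent, then $\sum_k k\Delta_{(k)}$ has finite expectation, and so $N(\ep)=o(\ep^{-1/2})$. Conversely, every nonincreasing positive sequence $(e_k)$ with $\sum_k ke_k<\infty$ is eventually exceeded, with probability close to one, in a problem with two independent Bernoulli arms. The same problem works for all discount factors. We also identify, up to absolute constants, the worst-case expectations of $\sum_k k\Delta_{(k)}$ and $\sum_n\Delta_n$ as functions of $\delta$ and of the number of arms.

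RSV point out that their argument does not require independent arms. We show that this generality costs a full power of $k$. The faster rate survives with two correlated arms, but with three, every summable rate occurs. As an application, we bound the amount of experimentation that escapes an observer who cannot detect small losses.

\section{Setup and Results}

There are $K\ge2$ arms. The type $\theta_i$ of arm $i$ is a probability distribution on $[0,1]$, with mean $\mu_i$. The vector $\theta=(\theta_1,\ldots,\theta_K)$ is drawn from a prior, and the arms are \emph{independent} if this prior is a product measure. Given $\theta$, all rewards are independent, and those of arm $i$ have law $\theta_i$. We think of the reward sequence of each arm as drawn in advance. An arm is \emph{safe} if it pays a known constant.

In each stage $n\ge1$ the decision maker pulls an arm $a_n$ and observes its next reward. A rule is optimal if it maximizes the expected sum of the rewards, discounted by $\delta\in(0,1)$. We write $T:=1/(1-\delta)$. Let $\calH_n$ be the information available before the choice in stage $n$, and set
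\[
m^i_n:=\E[\mu_i\mid\calH_n],\qquad \Delta_n:=\max_j m^j_n-m^{a_n}_n,\qquad N(\ep):=|\{n:\Delta_n\ge\ep\}|.
\]
Under an optimal rule $\Delta_n\to0$ a.s., so the $k$-th largest loss $\Delta_{(k)}$ is well defined. We study
\begin{align*}
S_1&:=\int_0^1N(\ep)\,d\ep=\sum_{n}\Delta_n,\\
S_2&:=\int_0^1N(\ep)^2\,d\ep=\sum_{n,k}\min\{\Delta_n,\Delta_k\}=\sum_{k}(2k-1)\Delta_{(k)}.
\end{align*}
The theorem of RSV gives $\E[S_1]\le\delta T$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

\begin{theorem}\label{th:upper}
If the arms are independent, every optimal rule satisfies
\[
\E[S_2]\le C\,\frac{\delta K}{(1-\delta)^{3/2}}.
\]
\end{theorem}

Since $\ep N(\ep)^2\le\int_0^\ep N(x)^2dx$, it follows that $\sqrt\ep\,N(\ep)\to0$ as $\ep\to0$, both a.s.\ and in mean square. The next result shows that no faster decay can be guaranteed.

\begin{theorem}\label{th:rate}
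Let $\eta\in(0,1)$, and let $(e_k)$ be positive and nonincreasing, with $\sum_k ke_k<\infty$. There is a problem with two independent Bernoulli arms such that, for every $\delta\in(0,1)$ and every optimal rule, $\Delta_{(k)}/e_k\to\infty$ with probability at least $1-\eta$.
\end{theorem}

For instance, $N(\ep)$ may exceed $\ep^{-1/2}/\ln(1/\ep)$ for all small $\ep$. In particular, an optimal rule may make infinitely many non-myopic choices with probability close to one.

The dependence on $K$ and $\delta$ in Theorem \ref{th:upper} is tight as well. The same family of examples settles the order of the total amount of experimentation.

\begin{theorem}\label{th:order}
Let $K\ge2$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] There is a problem with $K$ independent arms in which every optimal rule satisfies $\E[S_2]\ge c\,\delta KT^{3/2}$.
\item[(ii)] There is a problem with $K$ independent arms in which every optimal rule satisfies $\E[S_1]\ge c\,\delta\min\{T,\sqrt{KT}\}$.
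\item[(iii)] For every prior, independent or not, every optimal rule satisfies $\E[S_1]\le\delta\min\{T,14\sqrt{KT}\}$.
\end{enumerate}
In (i) and (ii), each arm is either safe or Bernoulli with two possible types.
\end{theorem}

Part (iii) is a direct combination of the proof of RSV with a regret bound of Bubeck and Liu (2013). With (ii), it shows that a patient decision maker reaches the order $T$ of the RSV bound only if the number of arms is at least of order $T$.

Correlation therefore does not change the worst-case order of $S_1$. It does change the decay rate, as soon as there are three arms.

\begin{theorem}\label{th:corr}
(i) If $K=2$, then for every prior, every optimal rule satisfies $\E[S_2]\le\frac94\delta T^2$.

(ii) Let $\eta,\delta_0\in(0,1)$, and let $(e_k)$ be positive and nonincreasing, with $\sum_ke_k<\infty$. There is a problem with three arms such that, for every $\delta\ge\delta_0$ and every optimal rule, $\Delta_{(k)}/e_k\to\infty$ with probability at least $1-\eta$.
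\end{theorem}

To summarize, fix $\delta$ and $K$. Call a positive nonincreasing sequence $(e_k)$ \emph{attainable} if, in some problem, an optimal rule has $\Delta_{(k)}\ge e_k$ for all large $k$ with positive probability. With independent arms, or with two arbitrary arms, $(e_k)$ is attainable if and only if $\sum_k ke_k<\infty$. With $K\ge3$ and arbitrary priors, it is attainable if and only if $\sum_ke_k<\infty$. (Arms that always pay zero can be added to the examples without effect.)

\section{Proofs}

\subsection{Preliminaries}

Fix an optimal rule, and let $Y_n$ be its expected continuation reward given $\calH_n$, normalized by $1-\delta$. As in RSV, one has $Y_n\ge\max_jm^j_n$ and
\begin{equation}\label{eq:Y}
\E[Y_{n+1}\mid\calH_n]-Y_n=\frac{Y_n-m^{a_n}_n}{\delta T}\ge\frac{\Delta_n}{\delta T}.
\end{equation}
Summing gives
\begin{equation}\label{eq:RSV}
\E\Big[\sum_{k\ge n}\Delta_k\,\Big|\,\calH_n\Big]\le\delta T\Big(\E[\max_j\mu_j\mid\calH_n]-Y_n\Big).
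\end{equation}
The examples use two simple observations.
\begin{itemize}
\item[(O1)] If a safe arm with reward $z$ is pulled in stage $n$, then $Y_n=z$, because the belief does not change.
\item[(O2)] An arm whose true mean is below the reward of a safe arm is a.s.\ pulled finitely often. Otherwise its posterior mean would converge to its true mean, and $S_1$ would be infinite.
\end{itemize}

The bounds on $S_2$ rest on the following lemma, which is in the spirit of Hardy's inequality. Loosely speaking, it allows one to cancel a factor $\zeta$ from both sides of an estimate.

\begin{lemma}\label{lem:hardy}
Let $(\calF_n)$ be a filtration, let $\zeta\ge0$ be bounded, and set $M_n:=\E[\zeta\mid\calF_n]$. Let $I_n\in\{0,1\}$ be adapted, and let $\chi_n$ be random variables with $0\le\chi_n\le\zeta$. Suppose that, for some constants $\beta,\kappa>0$ and all $n$,
\[
\E[\chi_n\mid\calF_n]\ge\beta I_nM_n,\qquad \E\Big[\sum_{k\ge n}\chi_k^2\,\Big|\,\calF_n\Big]\le\kappa M_n.
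\]
Then $\displaystyle\E\Big[\sum_nI_nM_n\Big]\le\frac{9\kappa}{4\beta^3}\,\prob(\zeta>0)$.
\end{lemma}

\noindent\emph{Proof.}
Set $b_n:=\E[\chi_n^2\mid\calF_n]/(\kappa M_n)$, with $0/0=0$, and $B_n:=\sum_{k\ge n}b_k$. Then
\[
\E[\zeta B_n\mid\calF_n]=\E\Big[\sum_{k\ge n}M_kb_k\,\Big|\,\calF_n\Big]\le M_n.
\]
In particular, $B_1<\infty$ on $\{\zeta>0\}$. Let $R_n:=(3/\beta-B_n)^+\one_{\{\zeta>0\}}$. On $\{I_n=1\}$,
\[
\E[\chi_nR_n\mid\calF_n]\ge\frac3\beta\E[\chi_n\mid\calF_n]-\E[\zeta B_n\mid\calF_n]\ge2M_n.
\]
The Cauchy--Schwarz inequality gives $4I_nM_n^2\le\kappa b_nM_n\E[R_n^2\mid\calF_n]$, and hence $I_nM_n\le\frac\kappa4\E[b_nR_n^2\mid\calF_n]$. Finally, $b_n=B_n-B_{n+1}$ on $\{\zeta>0\}$, so
\[
\sum_nb_nR_n^2\le\one_{\{\zeta>0\}}\int_0^{3/\beta}(3/\beta-x)^2dx=\frac9{\beta^3}\one_{\{\zeta>0\}}.\qquad\square
\]

We will use the lemma together with the following remark. Suppose that $0\le D_n\le I_n$ and $\E[\sum_{k\ge n}D_k\mid\calF_n]\le\delta TM_n$ for all $n$. Since $\min\{D_n,D_k\}\le I_nD_k$ for $n\le k$,
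\begin{equation}\label{eq:pairs}
\E\Big[\sum_{n,k}\min\{D_n,D_k\}\Big]\le2\delta T\,\E\Big[\sum_nI_nM_n\Big].
\end{equation}

\subsection{Proof of Theorem \ref{th:upper}}

Steps 1 and 2 give the bound with $T^2$ in place of $T^{3/2}$, which is all that the decay rate requires. Steps 3 to 6 obtain the right power of $T$.

\paragraph{Step 1: reduction to one arm.}
Consider a single arm and a belief about its type, with $m=\E[\mu]$. For a charge $y$, let
\[
V(y):=(1-\delta)\sup_\tau\E\Big[\sum_{0\le t<\tau}\delta^t(\mu-y)\Big],
\]
where the number of pulls $\tau\in\{0,1,\ldots,\infty\}$ is a stopping time. Define $V^t(y)$ in the same way, with $\tau$ restricted to $\{0,\ldots,t,\infty\}$. These functions are continuous and nonincreasing in $y$, and
\[
(m-y)^+=V^0(y)\le V^t(y)\le V(y).
\]
The Gittins index $G\in[m,1]$ is the least $y$ with $V(y)=0$.

Let $W\in[0,1]$ be a function of the next $t$ rewards. Pulling $t$ times and then continuing forever with probability $W$ shows that
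\begin{equation}\label{eq:test}
V^t(y)\ge(1-\delta^t)(m-y)+\delta^t\E[(\mu-y)W].
\end{equation}
For $y\ge m$, this implies
\begin{equation}\label{eq:cov}
V(y)+y-m\ge\delta^t\E[(y-\mu)(1-W)]\ge\delta^t\,{\rm Cov}(\mu,W).
\end{equation}

Write $V^i_n$ and $G^i_n$ for the value and the index of arm $i$ in stage $n$. Following Weber (1992), define the prevailing charge $L^i_n:=\min_{k\le n}G^i_k$, and set $Z^i_n:=V^i_n(L^i_n)$. If the charge drops in stage $n+1$, then $Z^i_{n+1}$ and $V^i_{n+1}(L^i_n)$ both vanish, so these two quantities always coincide. Since $L^i_n\le G^i_n$, it is optimal to continue at the charge $L^i_n$. Therefore
\begin{equation}\label{eq:Z}
Z^i_n=(1-\delta)(m^i_n-L^i_n)+\delta\E[Z^i_{n+1}\mid\calH_n]\qquad\text{when }a_n=i.
\end{equation}
We need the following form of the index theorem of Gittins and Jones (1974). Under an optimal rule, a.s.,
\begin{equation}\label{eq:index}
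Z^j_n=0\quad\text{and}\quad m^j_n\le L^j_n\le L^{a_n}_n\qquad\text{for all $n$ and all }j\ne a_n.
\end{equation}
We recall Weber's argument. Since $Z^j_1=0$, summing (\ref{eq:Z}) shows that the expected discounted reward of any rule is
\[
\E\Big[\sum_n\delta^{n-1}L^{a_n}_n\Big]-\E\Big[\sum_n\delta^{n-1}\sum_{j\ne a_n}Z^j_n\Big].
\]
Given the reward sequences, each arm offers a fixed nonincreasing sequence of charges. The first sum is thus maximal exactly when an arm with the highest charge is pulled in every stage. The rule that picks such an arm and keeps it until its charge drops also makes the second sum vanish. Every optimal rule must then do both. As $Z^j_n\ge(m^j_n-L^j_n)^+$, this proves (\ref{eq:index}).

Now fix an arm $i$, and drop it from the notation. Let $\calF_n$ be generated by $\calH_n$ and the complete reward sequences of the other arms. By independence, conditioning on $\calF_n$ rather than $\calH_n$ does not change the belief about arm $i$. Set
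\begin{gather*}
I_n:=\one_{\{a_n=i,\ m_n\le L_n\}},\qquad D_n:=I_n(L_n-m_n),\\
g_n:=\one_{\{a_n=i\}}(Z_n+L_n-m_n).
\end{gather*}
Then $0\le D_n\le g_n$, and by (\ref{eq:index}), $\Delta_n\le D_n$ when $a_n=i$. By (\ref{eq:Z}),
\[
\E[Z_{n+1}\mid\calF_n]-Z_n=\frac{g_n}{\delta T}.
\]
Hence $Z_n$ converges to some $\zeta\in[0,1]$. With $M_n:=\E[\zeta\mid\calF_n]$, we have $Z_n\le M_n$ and
\begin{equation}\label{eq:g}
\E\Big[\sum_{k\ge n}g_k\,\Big|\,\calF_n\Big]\le\delta TM_n.
\end{equation}
If arm $i$ is pulled infinitely often, then $m_\infty=\mu$, and $g_n\to0$ gives $\zeta=\mu-L_\infty$. If $\zeta>0$, then by (\ref{eq:index}) arm $i$ is pulled in all late stages. So $\zeta>0$ holds for at most one arm.

Splitting $N(\ep)$ according to the arm pulled, and using the Cauchy--Schwarz inequality and (\ref{eq:pairs}), we obtain
\begin{equation}\label{eq:reduce}
\E[S_2]\le2\delta TK\sum_{i=1}^K\E\Big[\sum_nI^i_nM^i_n\Big].
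\end{equation}

\paragraph{Step 2: a first bound.}
Suppose that $I_n=1$. Since $m_n\le L_n$ and $m_k\le G_k$ for all $k$, we have $L_\infty\ge\inf_{k\ge n}m_k$. Thus
\begin{equation}\label{eq:draw}
\zeta\le m_\infty-\inf_{k\ge n}m_k.
\end{equation}
The process $\rho_k:=m_k-\min_{n\le l\le k}m_l$ satisfies $\rho_{k+1}^2\le(\rho_k+m_{k+1}-m_k)^2$. As $(m_k)$ is a martingale, it follows that $\E[\zeta^2\mid\calF_n]\le{\rm Var}(\mu\mid\calF_n)$. Applying (\ref{eq:cov}) with $t=1$ and $W$ equal to the next reward gives $g_n\ge\delta\,{\rm Var}(\mu\mid\calF_n)$.

By (\ref{eq:g}), Lemma \ref{lem:hardy} applies with $\chi_n=I_n\zeta$, $\beta=1$ and $\kappa=T$. Since $\sum_i\prob(\zeta^i>0)\le1$, (\ref{eq:reduce}) yields
\[
\E[S_2]\le\tfrac92\,\delta KT^2.
\]
This proves the theorem for $\delta\le1/2$. From now on, assume $\delta>1/2$, so that $\delta^T\ge1/4$. Set $s:=T^{-1/2}$ and $x_j:=2^js$ for $j\ge0$.

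\paragraph{Step 3: small movements of the mean.}
Let $\omega_n:=\sup_{k\ge n}|m_k-m_n|$. We claim that on $\{I_n=1\}$,
\begin{equation}\label{eq:small}
\E[\min\{\omega_n,x\}^2\mid\calF_n]\le Cxg_n\qquad\text{for every }x\ge s.
\end{equation}
We work conditionally on $\calF_n$, and write $\xi:=\mu-m_n$. Take an odd integer $t\in[T,T+2]$. Turn each of the next $t$ rewards $X$ into a coin with success probability $(1+X-m_n)/2$, and let $W$ be the probability, given these rewards, that most coins succeed. Then $\E[W\mid\theta]=\phi(\xi)$, where $\phi$ is increasing, $\phi(0)=1/2$, and for $|z|\le t^{-1/2}$,
\[
\phi'(z)=\frac t{2^t}\binom{t-1}{(t-1)/2}(1-z^2)^{(t-1)/2}\ge c\sqrt t.
\]
Hence $z(\phi(z)-1/2)\ge c\min\{z^2/x,|z|\}$ for all $z\in[-1,1]$. By (\ref{eq:cov}),
\[
\E[\min\{\xi^2,x|\xi|\}]\le Cxg_n.
\]
Write $\xi=\xi'+\xi''$ with $\xi':=\xi\one_{\{|\xi|\le x\}}$. Then $\omega_n\le\omega'+\omega''$, where $\omega':=\sup_{k\ge n}|\E[\xi'\mid\calF_k]|$ and $\omega''$ is defined likewise. Doob's inequalities give $\E[\omega'^2]\le4\E[\xi'^2]$ and
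\[
\E[\min\{\omega'',x\}^2]=\int_0^x2u\,\prob(\omega''>u)\,du\le2x\E[|\xi''|].
\]
The claim follows.

\paragraph{Step 4: means far above the charge.}
We claim that
\begin{equation}\label{eq:up}
\E\Big[\sum_{k\ge n}I_k(\mu-L_k)^2\one_{\{\mu-L_k\ge s\}}\,\Big|\,\calF_n\Big]\le C\sqrt T\,M_n.
\end{equation}
Fix $t\ge1$, and let $\Psi_k:=\sum_{l=0}^{t-1}V^l_k(L_k)$, so that $0\le\Psi_k\le tZ_k$. If $a_k=i$, then
\[
V^{l+1}_k(y)=\max\big\{0,\ (1-\delta)(m_k-y)+\delta\E[V^l_{k+1}(y)\mid\calF_k]\big\}\le\E[V^l_{k+1}(y)\mid\calF_k],
\]
because the right-hand side is at least $(m_k-y)^+$. Since $L_{k+1}\le L_k$, this gives
\[
\E[\Psi_{k+1}\mid\calF_k]-\Psi_k\ge\one_{\{a_k=i\}}\big(V^t_k(L_k)-V^0_k(L_k)\big)\ge I_kV^t_k(L_k).
\]
Consequently,
\begin{equation}\label{eq:Vt}
\E\Big[\sum_{k\ge n}I_kV^t_k(L_k)\,\Big|\,\calF_n\Big]\le tM_n.
\end{equation}

Let $x=x_j\le1$ and $t:=\lceil4T2^{-3j/2}\rceil$. Then $t\le5T2^{-3j/2}$ and $tx^2\ge4\cdot2^{j/2}$. Condition on $\calF_k$, suppose that $I_k=1$, and put $y:=L_k$. Turn each of the next $t$ rewards $X$ into a coin with success probability $X$. Let $W$ be the probability, given these rewards, that the fraction of successes is at least $y+x/2$.

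Now $\E[W\mid\theta]=\phi(\mu)$ for a nondecreasing function $\phi$. By Hoeffding's inequality, $\phi(y)\le\exp(-2\cdot2^{j/2})\le1/4$, and $\phi(\mu)\ge3/4$ when $\mu\ge y+x$. Using (\ref{eq:test}), together with $\delta^t\ge c$ and $1-\delta^t\le t/T$, we get
\begin{align*}
\frac x2\,\prob(\mu\ge y+x)&\le\E[(\mu-y)(\phi(\mu)-\phi(y))]\\
&=\E[(\mu-y)W]+\phi(y)D_k\\
&\le C\big(V^t_k(y)+2^{-3j/2}D_k\big).
\end{align*}
By (\ref{eq:g}) and (\ref{eq:Vt}),
\[
x_j\,\E\Big[\sum_{k\ge n}I_k\one_{\{\mu-L_k\ge x_j\}}\,\Big|\,\calF_n\Big]\le CT2^{-3j/2}M_n.
\]
Multiplying by $4x_j$ and summing over $j$ proves (\ref{eq:up}).

\paragraph{Step 5: a truncation of $\zeta$.}
For each arm $j$, let $\ell^j$ be the infimum of its charges along its complete reward sequence. Set $\ell:=\max_{j\ne i}\ell^j$, which is $\calF_1$-measurable, and $A:=\{m_\infty>\ell\}$. By (\ref{eq:index}), $L_n\ge\ell$ whenever $a_n=i$. Hence on $\{\zeta>0\}$ we have $\zeta\le\mu-\ell$, and $A$ occurs.

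On $A$, arm $i$ is pulled infinitely often. Otherwise some arm $j\ne i$ would be, and (\ref{eq:index}) would give $m_\infty\le\ell^j$. So on $A$, either $\zeta>0$ or $\ell^i=\mu>\ell$. Each of these alternatives holds for at most one arm, and therefore
\begin{equation}\label{eq:A}
\sum_{i=1}^K\prob(A^i)\le2.
\end{equation}

Set $q_n:=\prob(A\mid\calF_n)$, $q_n^*:=\max_{k\le n}q_k$, and
\[
\zeta_n:=\zeta\,\one_{\{\zeta q_n^*\le s\}}.
\]
Since $\zeta_n$ vanishes outside $A$, we have $\E[\zeta_n\mid\calF_n]\le s$.

Suppose that $I_n=1$, and let $d:=L_n-\ell\ge0$. Then
\begin{equation}\label{eq:split}
\zeta_n^2\le4\min\{\omega_n,s\}^2+4(\mu-L_n)^2\one_{\{\mu-L_n\ge s\}}+2d\,\zeta_n\one_{\{d>s,\ q_n<1/2\}}.
\end{equation}
Indeed, if $\zeta_n\le2s$, the first term suffices by (\ref{eq:draw}). If $\zeta_n>2\max\{s,d\}$, then $\mu-L_n\ge\zeta-d>\zeta/2>s$, and the second term suffices. In the remaining case $2s<\zeta_n\le2d$, which forces $d>s$ and $q_n^*<1/2$.

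Next, $d\le Cg_n$ when $d>s$ and $q_n<1/2$. To see this, note that with conditional probability at least $1/2$ we have $m_\infty\le\ell$, and then $d\le D_n+\omega_n$. So either $d\le2D_n\le2g_n$, or (\ref{eq:small}) with $x=d$ gives $d^2/8\le Cdg_n$.

The first and third terms of (\ref{eq:split}) thus have conditional expectation at most $Csg_n$. By (\ref{eq:g}) and (\ref{eq:up}),
\[
\E\Big[\sum_{k\ge n}I_k\zeta_k^2\,\Big|\,\calF_n\Big]\le C\sqrt T\,M_n.
\]
Apply Lemma \ref{lem:hardy} with $\chi_n=I_n\zeta_n$ and $\beta=1/2$ to the stages in which $I_n=1$ and $\E[\zeta_n\mid\calF_n]\ge M_n/2$. In the other stages with $I_n=1$, we have $M_n\le2\E[\zeta-\zeta_n\mid\calF_n]$. Altogether,
\begin{equation}\label{eq:almost}
\E\Big[\sum_nI_nM_n\Big]\le C\sqrt T\,\prob(A)+2\E\Big[\sum_nI_n(\zeta-\zeta_n)\Big].
\end{equation}

\paragraph{Step 6: the remainder.}
Let $\sigma_j$ be the first stage with $q_n>2^{-j-1}$, and let $\nu_j:=\sum_{n\ge\sigma_j}I_n$. If $\zeta_n\ne\zeta$, then $\zeta\in(x_j,2x_j]$ for some $j\ge0$ with $x_j<1$, and $n\ge\sigma_j$. Hence
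\begin{equation}\label{eq:rest}
\sum_nI_n(\zeta-\zeta_n)\le\sum_{j:\,x_j<1}2x_j\,\nu_j\one_{\{\zeta>x_j\}}.
\end{equation}
Fix $j$, write $x=x_j$ and $\sigma=\sigma_j$, and condition on $\calF_\sigma$ on the event $\{\sigma<\infty\}$. Let $\hat m_l$ be the posterior mean after $l$ further rewards from the sequence of arm $i$.

Suppose that $\zeta>x$ and $\nu_j>t$. Since $m_n-L_n\to\zeta$, there is a last stage $n^*$ with $I_{n^*}=1$. The charge does not drop after $n^*$, because the first pull of arm $i$ after a drop has $I_n=1$. Thus $m_{n^*}\le L_\infty=\mu-\zeta$. It follows that $\mu-\hat m_l>x$ for some $l\ge t$.

For $t\ge1$, let $\bar X$ be the average of the first $t$ further rewards. For $l\ge t$,
\[
\mu-\hat m_l=(\mu-\bar X)+\E[\bar X-\mu\mid\text{the first $l$ further rewards}].
\]
By Hoeffding's lemma, $\E[e^{\lambda(\bar X-\mu)}]\le e^{\lambda^2/(8t)}$ for all real $\lambda$. Apply Markov's inequality to the first term, and Doob's maximal inequality to the exponential of the second. Each exceeds $x/2$, for some $l$, with probability at most $e^{-tx^2/2}$. Since $\{\zeta>x\}\subseteq A$, we obtain for all $t\ge0$
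\[
\prob(\nu_j>t,\ \zeta>x\mid\calF_\sigma)\le\min\{q_\sigma,\,2e^{-tx^2/2}\}.
\]
The sum of the right-hand side over $t$ is at most $Cq_\sigma\ln(2/q_\sigma)/x^2\le C(j+1)q_\sigma/x^2$. Moreover, $\E[q_\sigma\one_{\{\sigma<\infty\}}]\le\prob(A)$. So the expectation of (\ref{eq:rest}) is at most
\[
C\,\prob(A)\sum_{j\ge0}\frac{j+1}{x_j}\le C\sqrt T\,\prob(A).
\]
Combining this with (\ref{eq:almost}), (\ref{eq:A}) and (\ref{eq:reduce}) completes the proof.

\subsection{Proof of Theorem \ref{th:rate}}

Both arms will probably never succeed, and the optimal rule keeps alternating between them. We arrange for the learning premium of arm 2 to be negligible next to that of arm 1. Each late pull of arm 1 is then a genuine sacrifice.

Call a positive summable sequence $(w_j)_{j\ge1}$ \emph{regular} if $2/3\le w_{j+1}/w_j\le3/2$ for all $j$. Every positive summable sequence $(z_j)$ is $o(w_j)$ for some regular sequence with any prescribed sum. Indeed, choose a positive summable $(z'_j)$ with $z_j=o(z'_j)$, and take $w_j$ proportional to $\sum_lz'_l(2/3)^{|j-l|}$.

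By Cauchy condensation, $\sum_j4^je_{2^j}<\infty$. Choose regular sequences $w^1$ and $w^2$, each with sum $\eta/2$, such that
\[
4^je_{2^j}=o(w^1_j),\qquad w^1_j=o(w^2_j).
\]
Arm $i$ is Bernoulli. Its mean is $2^{-j}$ with probability $w^i_j$, and $0$ with probability $1-\eta/2$.

Fix $\delta$. In this proof, $c$, $C$ and the constants implicit in $\asymp$ may depend on $\delta$. For either arm, let $m(t)$, $v(t)$, $G(t)$ and $L(t)$ be the posterior mean, posterior variance, index and charge after $t$ failures and no success. Let $\E_t$ be the corresponding posterior expectation. For $2^k\le t<2^{k+1}$, $k\ge1$, and $r=1,2$,
\[
\E_t[\mu^r]\asymp\sum_jw_j2^{-rj}(1-2^{-j})^t\asymp w_k2^{-rk}.
\]
The lower bound in the last estimate comes from the term $j=k$, since $(1-2^{-k})^t\ge1/16$. For the upper bound, the ratio of the $j$-th term to $w_k2^{-rk}$ is at most $(3/4)^{j-k}$ if $j\ge k$, and at most $6^{k-j}\exp(-2^{k-j})$ if $j<k$. Since $w_k\to0$, for large $t$ we have
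\[
m(t)\asymp\frac{w_k}t,\qquad m(t)-m(t+1)=\frac{v(t)}{1-m(t)}\asymp\E_t[\mu^2]\asymp\frac{m(t)}t.
\]

The index satisfies
\[
m(t)+\delta v(t)\le G(t)\le m(t)+T^2\E_t[\mu^2].
\]
The first inequality is (\ref{eq:cov}) with $y=G(t)$ and $W$ the next reward. For the second, take a charge $y\ge m(t)$. Pulls made after further failures only, with no success, have nonpositive expected net reward. The pull that follows $l\ge1$ further pulls therefore contributes at most $\delta^l\E_t[\mu\cdot l\mu]$. So any $\tau\ge1$ yields at most $m(t)-y+T^2\E_t[\mu^2]$, as required.

Since $L(t)\ge\min\{G(t),m(t-1)\}$, it follows that for large $t$,
\begin{equation}\label{eq:L}
m(t)\Big(1+\frac ct\Big)\le L(t)\le L(t-1)\le m(t)\Big(1+\frac Ct\Big).
\end{equation}

Consider the event $\mu_1=\mu_2=0$, whose probability is at least $1-\eta$. On it, the charges are positive and tend to zero with the number of pulls. By (\ref{eq:index}), both arms are pulled infinitely often. Take the stage in which arm 1 is pulled after $t$ failures, with $t$ large, and let $t'$ be the number of earlier pulls of arm 2. Applying (\ref{eq:index}) to this stage and to the last pull of arm 2 gives
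\[
L^2(t')\le L^1(t)\le L^2(t'-1),
\]
where superscripts denote arms.

The first inequality gives $m^2(t')\le2m^1(t)$. On the other hand, $m^2$ is decreasing, and $m^2(bt)/m^1(t)\to\infty$ for every fixed integer $b\ge1$. Hence $t'/t\to\infty$. The second inequality and (\ref{eq:L}) now give, for large $t$,
\[
m^2(t')\ge m^1(t)\,\frac{1+c/t}{1+C/t'}\ge m^1(t)\Big(1+\frac c{2t}\Big).
\]

So for large $k$, each of the $2^k$ pulls of arm 1 with $2^k\le t<2^{k+1}$ has a loss of at least $cw^1_k4^{-k}$. For $2^{k-1}<l\le2^k$, regularity then gives
\[
\frac{\Delta_{(l)}}{e_l}\ge\frac{\Delta_{(2^k)}}{e_{2^{k-1}}}\ge\frac{c\,w^1_{k-1}}{4^{k-1}e_{2^{k-1}}},
\]
which tends to infinity.

\subsection{Proof of Theorem \ref{th:order}}

\paragraph{Parts (i) and (ii) for $T\ge288$.}
We use Bernoulli arms with nearly equal means, as in the minimax regret bound of Auer, Cesa-Bianchi, Freund and Schapire (2002). Here we must also force the optimal rule to pull arms that it currently believes to be inferior.

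Let $h\ge1$ and $1\le r\le K-1$ be integers with
\begin{equation}\label{eq:hr}
288h^2\le T\le1152\,rh^2,
\end{equation}
and set
\[
J:=\frac1{4h},\qquad q:=\frac1{48r},\qquad\gamma:=\frac{qJT}{24h^2}.
\]
By (\ref{eq:hr}), $12qJ\le\gamma\le J$. There are $r$ independent risky arms. Each is good, with mean $1/2+J$, with probability $q$, and bad, with mean $1/2-J$, otherwise. One safe arm pays $z:=1/2-J+\gamma$, and any remaining arms pay zero.

The \emph{score} of a risky arm is its number of successes minus its number of failures. The likelihood ratio of good to bad is $\lambda^{\rm score}$, where $\lambda:=(2h+1)/(2h-1)$, and $2\le\lambda^h\le3$. The posterior probability of the good type is thus at least $q/3$ if the score exceeds $-h$, and at most $3q$ if the score is below $h$.

Suppose that some risky arm has a score above $-h$. Consider pulling it until its score has fallen by $h$, and then receiving $z$ forever. If the arm is good, each pull gains at least $J$ over $z$, and with probability $1-\lambda^{-h}\ge1/2$ the pulls never end. If it is bad, each pull loses $\gamma$, and the expected number of pulls is $h/(2J)=2h^2$. The expected discounted gain is therefore at least
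\[
\frac q3\cdot\frac{JT}2-2h^2\gamma=\frac{qJT}{12}>0.
\]
By (O1), no safe arm is pulled until all scores are at most $-h$.

With probability at least $47/48$, all risky arms are bad. By (O2), a safe arm is then eventually pulled. So each risky arm is pulled at least until its score first leaves $(-h,h)$, and each of these pulls has a loss of at least $\gamma-6qJ\ge\gamma/2$.

The score of a bad arm exits at $h$ with probability $1/(1+\lambda^h)\le1/3$. By Wald's identity, the expected exit time is at least $(h/3)/(2J)=2h^2/3$. Hence $\E[N(\gamma/2)]\ge rh^2/2$, and
\[
\E[S_1]\ge\frac\gamma2\cdot\frac{rh^2}2\ge\frac{cT}h,\qquad\E[S_2]\ge\frac\gamma2\Big(\frac{rh^2}2\Big)^2\ge c\,rhT.
\]
For (i), take $r=K-1$ and $h=\lfloor\sqrt{T/288}\rfloor$. For (ii), take $r=\min\{K-1,\lfloor T/288\rfloor\}$ and $h=\lfloor\sqrt{T/(288r)}\rfloor$. Both choices satisfy (\ref{eq:hr}).

\paragraph{Parts (i) and (ii) for $T<288$.}
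Let $r:=K-1$ and $q:=1/(2r)$. Each of $r$ independent risky arms always pays 1 with probability $q$, and always pays 0 otherwise. The safe arm pays $z:=q(1+\delta/4)\le5/8$. Trying an untried arm once gains $q-z+\delta Tq(1-z)>0$ over the safe arm.

With probability at least $1/2$, all risky arms pay 0. By (O1) and (O2) they are then all tried, each at a loss of at least $\delta q/4$. So $\E[S_1]\ge\delta/16$ and $\E[S_2]\ge\delta r/16$. This suffices, because $T$ is bounded.

\paragraph{Part (iii).}
By (\ref{eq:RSV}), $\E[S_1]\le\delta R$, where $R:=T(\E[\max_j\mu_j]-Y_1)\le T$ is the discounted regret of the optimal rule. Bubeck and Liu (2013, Theorem 1) prove that, for every prior over reward distributions in $[0,1]$ and every $n$, the expected regret of Thompson sampling in the first $n$ stages is at most $14\sqrt{nK}$. The optimal rule has no larger discounted regret. Summation by parts and Jensen's inequality give
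\[
R\le(1-\delta)\sum_{n\ge1}\delta^{n-1}14\sqrt{nK}\le14\sqrt{KT}.
\]

\subsection{Proof of Theorem \ref{th:corr}}

\paragraph{Part (i).}
Take $\calF_n=\calH_n$, $\zeta:=|\mu_1-\mu_2|/2$, $M_n:=\E[\zeta\mid\calH_n]$ and $I_n:=\one_{\{\Delta_n>0\}}$. Set
\[
Z_n:=Y_n-\frac{m^1_n+m^2_n}2\in[0,M_n],\qquad g_n:=Y_n-m^{a_n}_n\ge\Delta_n.
\]
By (\ref{eq:Y}), $\E[Z_{n+1}\mid\calH_n]-Z_n=g_n/(\delta T)$, so (\ref{eq:g}) holds. Also, $g_n\ge Z_n$ when $I_n=1$.

Consider the following rule from stage $n$ on. Choose an arm by a fair coin, and observe its reward $X$. Keep that arm forever with probability $X$, and otherwise switch forever. Given $\theta$, arm 1 is retained with probability $(1+\mu_1-\mu_2)/2$, so each later stage yields $(\mu_1+\mu_2)/2+2\zeta^2$. Hence $Z_n\ge2\delta\E[\zeta^2\mid\calH_n]$.

Lemma \ref{lem:hardy} now applies with $\chi_n=I_n\zeta$, $\beta=1$ and $\kappa=T/2$. Inequality (\ref{eq:pairs}), with $D_n=\Delta_n$, gives $\E[S_2]\le\frac94\delta T^2$.

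\paragraph{Part (ii).}
As in Proposition 2.2 of RSV, a slightly inferior action occasionally reveals valuable information. Here the information is carried by a rare reward, and it concerns a different arm.

Choose a regular sequence $(w_j)$ with sum $\eta$ and $2^je_{2^j}=o(w_j)$, and let $\gamma:=\delta_0/4$. The state is $0$ with probability $1-\eta$, and $j\ge1$ with probability $w_j$. The arms are as follows.
\begin{itemize}
\item Arm 1 is safe and pays $1/2$.
\item Arm 2 always pays $1/2$ in state $0$. In state $j\ge1$, it pays the \emph{low} reward $1/2-\gamma$ with probability $2^{-j}$, and $1/2$ otherwise.
\item Arm 3 is Bernoulli, with mean $1/4$ in state $0$ and mean $3/4$ in all other states.
\end{itemize}

Suppose that no low reward has occurred before stage $n$, and let $p_n>0$ be the conditional probability that arm 2 would now yield one. The decision maker can pull arm 2 once, and then use arm 3 forever if the reward is low, and arm 1 forever otherwise. Thus, for $\delta\ge\delta_0$,
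\[
Y_n\ge\frac12-(1-\delta)\gamma p_n+\frac{\delta p_n}4>\frac12.
\]
By (O1), arm 1 is not pulled.

In state $0$, therefore, arm 1 is never pulled, and by (O2) arm 3 is pulled finitely often. Let $\Lambda\in(0,\infty)$ be the likelihood ratio of the nonzero states to state $0$ produced by these finitely many rewards of arm 3. Arm 2 is pulled in every late stage $n$. If $2^k\le n<2^{k+1}$, Bayes' rule gives
\[
\Delta_n\ge\gamma p_n\ge\gamma\min\{1,\Lambda\}\sum_jw_j2^{-j}(1-2^{-j})^n\ge\frac{\gamma\min\{1,\Lambda\}}{16}\,w_k2^{-k}.
\]
For large $k$, the right-hand side is then a lower bound on $\Delta_{(2^k)}$. As at the end of the proof of Theorem \ref{th:rate}, $\Delta_{(l)}/e_l\to\infty$.

\section{Application}

An observer who knows the prior wishes to measure how much an optimal decision maker experiments, but cannot detect losses smaller than $\ep$. The amount that he misses is
\[
U(\ep):=\sum_n\Delta_n\one_{\{\Delta_n<\ep\}}\le\int_0^\ep N(x)\,dx\le\sqrt{\ep S_2}.
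\]
For each fixed problem, the theorem of RSV implies that $\E[U(\ep)]\to0$, but it gives no rate. If the arms are independent, Theorem \ref{th:upper} gives
\[
\E[U(\ep)]\le C\,\frac{\sqrt{\ep\,\delta K}}{(1-\delta)^{3/4}}.
\]
The precision that the observer needs can thus be fixed in advance, from $K$ and $\delta$ alone.

This is impossible with three correlated arms. In the example of Theorem \ref{th:corr}(ii), take $\delta_0=\delta$ and $\eta=(1-\delta)/4$, and put all the mass $\eta$ on a single state $j$. As long as arm 3 has not been pulled and no low reward has occurred, the posterior probability of this state is at most $\eta$. Then (\ref{eq:RSV}) gives $\Delta_n\le\delta T\eta/4\le1/16$, whereas pulling arm 3 would cost at least $1/4-\eta/2\ge1/8$. Arm 1 is excluded as before, so every optimal rule pulls arm 2 until its first low reward.

In these stages $\Delta_n=\gamma p_n<2^{-j}$. The expected sum of the $p_n$ over these stages is the probability $\eta$ that a low reward ever occurs. Hence
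\[
\E[U(2^{-j})]\ge\gamma\eta=\frac{\delta(1-\delta)}{16}.
\]
The right-hand side does not depend on $j$. However fine the observer's precision, there is a problem with three arms in which he misses a fixed amount of experimentation.

\end{document}
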